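# Sharp dimension-free stability of JKO flow models via a one-dimensional comparison principle

Claude

*Autonomous unpublished manuscript*

## Abstract

A JKO flow model generates data by inverting $N$ Wasserstein proximal steps. The existing guarantee for the computed inverse assumes that each inverse block is Lipschitz, and it loses a factor exponential in $N$. We prove that, for weakly log-concave data in $\mathbb R^d$, the JKO scheme toward the Gaussian is dominated by a one-dimensional JKO scheme. This gives the optimal modulus of continuity of the generator in every dimension, at every depth and for all step sizes. For example, take any distribution whose support has diameter $2D$, smoothed by Gaussian noise of variance $\sigma^2\le1$. The product of the Lipschitz constants of all its inverse blocks is at most $e^{D^2/(2\sigma^2)}$, and a two-point mixture is the worst case.

We then remove the Lipschitz assumption for learned convex-potential blocks. If the error $\varepsilon$ in the first-order condition is uniform, an inversion error of order $\varepsilon$ gives a dimension-free $\mathcal W_2$ error $O(\varepsilon\log(1/\varepsilon))$. If the error is only small in $L^2$, the worst-case tolerance for inversion error is $d^{-\Theta(N)}$. The positive half of the last result needs only finite relative entropy.

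## 1 Introduction

Progressive flow models [2, 25, 28] train one block at a time. Each block carries out a step of the Jordan–Kinderlehrer–Otto (JKO) scheme [20] for the Kullback–Leibler (KL) divergence to $q=\mathcal N(0,I)$. Samples are produced by sending Gaussian noise through the inverse blocks. Cheng, Lu, Tan and Xie [10] proved that $N\lesssim\log(1/\varepsilon)$ blocks reach KL error $O(\varepsilon^2)$ if each block satisfies its first-order condition up to $\varepsilon$.

That result concerns exact inverses. For computed inverses, [10] assumes that every inverse block is $e^{\gamma K}$-Lipschitz, where $\gamma$ is the step size. The inversion error $\varepsilon_{\rm inv}$ is then multiplied by $e^{\gamma KN}$, which leads to the requirement $\varepsilon_{\rm inv}=O(\varepsilon^{8K+1})$. The constant $K$ is not related there to the data or the dimension, even for perfectly trained blocks.

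In this paper, we determine how stable the reverse process is. There are three results.

The main one is a comparison principle (Theorem 4.4). The convexity of the negative log-density of the data, measured between pairs of points, defines an even density $\bar p_0$ on the line. Run the JKO scheme from $\bar p_0$ with the same step sizes, and let $\bar p_n$ be its iterates. The generators $R_{0,N}$ in $\mathbb R^d$ and $\bar R_{0,N}$ in $\mathbb R$ then satisfy

$$
|R_{0,N}(y_1)-R_{0,N}(y_2)|\le 2\bar R_{0,N}\Big(\frac{|y_1-y_2|}2\Big)\le\frac{\bar p_N(0)}{\bar p_0(0)}\,|y_1-y_2| .
$$

The estimate is optimal and has no restriction on the step sizes. It covers Gaussian smoothings of arbitrary bounded data and log-Lipschitz perturbations of strongly log-concave densities, with explicit constants (Corollary 4.5).

Second, the principle survives uniform errors in the first-order condition. For blocks that are gradients of convex functions, this yields a dimension-free guarantee in $\mathcal W_2$ under $\varepsilon_{\rm inv}=O(\varepsilon)$, with no Lipschitz assumption (Theorem 5.1).

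Third, we consider the $L^2$ first-order condition of [10]. For the same blocks and any data of finite KL divergence, $O(N\log(d/\varepsilon))$ bits of inversion accuracy suffice when the other parameters are polynomial in $d/\varepsilon$ (Theorem 5.3). Order $N\log d$ bits can be necessary, even for Gaussian data (Theorem 5.4). So the uniform error bound in the second result cannot be weakened to an $L^2$ bound.

### 1.1 Related works

**Lipschitz transport maps.** Caffarelli [7] proved that the optimal map from the Gaussian to a more log-concave measure is a contraction. Kim and Milman [21] introduced the heat flow map, the continuous-time counterpart of a JKO flow. Dimension-free bounds for it beyond log-concavity appear in [24, 16, 5, 12]. Those proofs use the underlying linear diffusion, whereas a JKO step solves a Monge–Ampère equation.

For a single optimal map, Gozlan and Sylvestre [17] obtained Lipschitz bounds with an additive error. The closest result to ours is due to Gwóźdź [18], who proves a sharp dimension-free Lipschitz bound, given by a one-dimensional integral, for compactly supported targets. We understand that the log-Lipschitz case, conjectured in [16], has also been treated by the same author. We claim no novelty for this static problem. In the JKO scheme neither marginal of a block is Gaussian, one of them is unknown, and the estimate must be iterated without loss.

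**Estimates for the JKO scheme.** Ferrari and Santambrogio [15] propagate Lipschitz bounds on the log-density. Lee [22] and Coudreuse [14] bound its Hessian from below, which controls the forward blocks. The inverse blocks need a bound in the opposite direction. The contraction theorem of [30] concerns the proximal operator on measures and does not control its transport maps pointwise.

**Two-point methods.** Our proof doubles the variables, as in Ishii and Lions [19]. Comparing a modulus of convexity with a one-dimensional model is the idea of Andrews and Clutterbuck [4]. Conforti [11] propagates such moduli, including the hyperbolic tangent profile used below, along the heat flow. Our class of one-dimensional models is that of Ellis, Monroe and Newman [26].

**Deterministic samplers.** For diffusion models, [9] avoids exponential error growth by adding a stochastic corrector. Examples in [23, 29] show that score accuracy alone does not ensure convergence. Stability of the pushforward by a single nonsmooth optimal map is studied in [8]. Lemma 5.2 is in the same spirit, with constants polynomial in $d$.

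### 1.2 Notations

We write $\mathcal P_2$ for the distributions on $\mathbb R^d$ with finite second moment $M_2$, and $\mathcal P_2^r$ for those that have a density. A distribution is identified with its density, and $\|\cdot\|_\rho$ is the norm of $L^2(\rho)$. For a symmetric matrix $B$, put $B[u]=\langle Bu,u\rangle$. The standard normal distribution function is $\Phi$. For a step size $\gamma>0$ and distinct points $x_1,x_2$, we always use

$$
a=1+\frac1\gamma,\qquad b=\frac1\gamma,\qquad r=\frac{|x_1-x_2|}2,\qquad e=\frac{x_1-x_2}{2r}.
$$

## 2 Preliminaries

### 2.1 Optimal transport and the KL divergence

By Brenier's theorem, the optimal map from $\rho\in\mathcal P_2^r$ to $\mu\in\mathcal P_2$ is the $\rho$-a.e. unique gradient of a convex function that pushes $\rho$ to $\mu$. We use three further known facts.

**(F1) Stability** [27, Theorem 5.20]. If $\rho_k\to\rho\in\mathcal P_2^r$ and $\mu_k\to\mu$ weakly, with bounded second moments, then the optimal plans converge weakly to the optimal plan. Hence each point in the support of the limit plan is a limit of points in the supports of the approximating plans.

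**(F2) Regularity** [6, 1, 13]. Let $\Omega$ be an open ball or $\mathbb R^d$. Let $\rho$ and $\mu$ be densities on $\mathbb R^d$ and $\Omega$, respectively, bounded above and away from zero on bounded subsets. If both are locally $C^{j,\alpha}$, with $j\ge0$ and $0<\alpha<1$, the optimal map is a locally $C^{j+1,\alpha}$ diffeomorphism from $\mathbb R^d$ onto $\Omega$.

**(F3) Entropy inequalities** [3, Section 10.1.1 and Theorem 10.4.9], [27, Chapters 21–22]. Talagrand's inequality states that $\mathcal W_2^2(\rho,q)\le2\,{\rm KL}(\rho\|q)$. Suppose $\rho\in\mathcal P_2^r\cap W^{1,1}_{\rm loc}$ and $v=\nabla\log(\rho/q)\in L^2(\rho)$. If $R$ is the optimal map from $\rho$ to $\mu$, then

$$
2\,{\rm KL}(\rho\|q)\le\|v\|_\rho^2,\qquad
{\rm KL}(\mu\|q)\ge{\rm KL}(\rho\|q)+\langle v,R-{\rm Id}\rangle_\rho .
$$

### 2.2 JKO step with a perturbed potential

For $\mu\in\mathcal P_2$ and a Lipschitz function $E$, let $J^E\mu$ be the minimizer of

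$$
F(\rho)={\rm KL}(\rho\|q)+\int E\,d\rho+\frac1{2\gamma}\mathcal W_2^2(\rho,\mu).
$$

It exists by the direct method and is unique by strict convexity. The exact JKO step is $J=J^0$. The next lemma identifies a uniform error in the first-order condition with a Lipschitz perturbation of the potential. Proofs for Sections 2 and 3 are in Appendix A.

**Lemma 2.1 (First-order condition).** *Let $R$ be the optimal map from $\rho\in\mathcal P_2^r$ to $\mu\in\mathcal P_2$, and let $\varepsilon\ge0$. Then $\rho=J^E\mu$ for some $\varepsilon$-Lipschitz $E$ if and only if*

$$
\nabla\rho=\rho\,(bR-a\,{\rm Id}+\xi)\quad\text{in distributions, with }|\xi|\le\varepsilon .\tag{1}
$$

*In that case $R=\nabla\psi$ for a finite convex function $\psi$ on $\mathbb R^d$, and*

$$
\rho(y)=\exp\big(b\psi(y)-\tfrac a2|y|^2-E(y)\big).\tag{2}
$$

**Lemma 2.2 (Continuity).** *If $\mu_k\to\mu$ in $\mathcal W_2$ and the $\varepsilon$-Lipschitz functions $E_k$ converge uniformly to $E$, then $J^{E_k}\mu_k\to J^E\mu$ in total variation (TV), with bounded second moments.*

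## 3 Setup of the flow model and assumptions

### 3.1 Forward and reverse processes

The forward process starts at the data density $p_0\in\mathcal P_2^r$ and sets $p_n=(T_n)_\#p_{n-1}$. Let $R_n$ be the optimal map from $p_n$ to $p_{n-1}$, and write

$$
R_{m,n}=R_{m+1}\circ\cdots\circ R_n,\qquad m<n .
$$

In the *exact flow*, $p_n=Jp_{n-1}$ and $T_n=R_n^{-1}$. For learned flows we fix $\gamma$ and make the following assumptions.

**Assumption 1 (Convex-potential blocks).** $H_0:={\rm KL}(p_0\|q)$ is finite. Each $T_n$ is a homeomorphism of $\mathbb R^d$ and the gradient of a convex function, and $p_n\in\mathcal P_2^r\cap W^{1,1}_{\rm loc}$ for $n\ge1$.

Under Assumption 1, again $R_n=T_n^{-1}$. The minimizer of the training loss is a convex gradient, and the architectures of [2, 25] enforce this form. The analysis in [10] allows other blocks, but assumes Lipschitz bounds for them.

**Assumption 2 (First-order error).** For $1\le n\le N$, the Wasserstein gradient of the $n$-th objective,

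$$
\xi_n=\nabla\log\frac{p_n}q-\frac{R_n-{\rm Id}}\gamma ,
$$

satisfies **(i)** $\|\xi_n\|_{p_n}\le\varepsilon$, or the stronger bound **(ii)** $|\xi_n|\le\varepsilon$ $p_n$-a.e.

The computed reverse process uses maps $S_n$ in place of $R_n$. Its laws are $\tilde q_N=q$ and $\tilde q_{n-1}=(S_n)_\#\tilde q_n$.

**Assumption 3 (Inversion error).** $\|T_n\circ S_n-{\rm Id}\|_{\tilde q_n}\le\varepsilon_{\rm inv}$ for $1\le n\le N$.

Assumptions 2(i) and 3 are the error conditions of [10]. We need the following variant of the forward convergence theorem proved there.

**Lemma 3.1.** *Under Assumptions 1 and 2(i),*

$$
H_n:={\rm KL}(p_n\|q)\le(1+\gamma)^{-n}H_0+\varepsilon^2/2 .
$$

*If $\varepsilon\le1$, then for $1\le n\le N$ both $M_2(p_{n-1})$ and $\|\nabla\log p_n\|_{p_n}^2$ are at most $\Lambda:=10a(d+H_0)$.*

### 3.2 Convexity profile of the data

**Definition 3.2.** A density $p=e^{-U}\in\mathcal P_2^r$, with $U$ locally Lipschitz on $\mathbb R^d$, *has profile* $h$ if

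$$
\langle\nabla U(x_1)-\nabla U(x_2),e\rangle\ge2h(r)\tag{3}
$$

for all distinct $x_1,x_2$ outside a null set. A function $h:[0,\infty)\to\mathbb R$ is *admissible* if it is continuous, convex, positive somewhere, and $h(0)\le0$. Its *model* is the density on $\mathbb R$ given by

$$
\bar p(t)\propto\exp\Big(-\int_0^{|t|}h\Big).
$$

A profile may be negative on a long interval, so multimodal data are allowed.

**Lemma 3.3 (Examples).** *The model of an admissible $h$ has profile $h$. The following densities have admissible profiles in every dimension.*

*(a) If $U$ is the sum of an $\alpha$-strongly convex function and an $L$-Lipschitz function, then $e^{-U}$ has profile $\alpha r-L$.*

*(b) If the support of $P$ has diameter at most $2D$, then $P*\mathcal N(0,\sigma^2I)$ has profile $\sigma^{-2}\big(r-D\tanh(Dr/\sigma^2)\big)$. The model is $\frac12\mathcal N(-D,\sigma^2)+\frac12\mathcal N(D,\sigma^2)$.*

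Case (b) includes any bounded data after the short initial diffusion used in [10].

## 4 Comparison principle for the JKO scheme

All proofs for this section are in Appendix B.

### 4.1 The one-dimensional scheme

The JKO step maps models to models.

**Lemma 4.1.** *Let $\bar p$ be the model of an admissible $h$, restricted to $(-A,A)$ and normalized, where $0<A\le\infty$. Let $\bar p_+=J\bar p$, let $\bar T$ be the increasing map from $\bar p$ to $\bar p_+$, and put $\bar R=\bar T^{-1}$. Then $\bar T$ is an odd $C^1$ diffeomorphism from $(-A,A)$ onto $\mathbb R$. On $(0,A)$ it is convex and $C^2$, and*

$$
\bar T''/\bar T'=\bar T'\,(a\bar T-br)-h .\tag{4}
$$

*The density $\bar p_+$ is the model of the admissible profile $h_+(s)=as-b\bar R(s)$, and*

$$
\ell:={\rm Lip}(\bar R)=1/\bar T'(0)=\bar p_+(0)/\bar p(0).
$$

*As $A\to\infty$, $\bar T$ converges locally uniformly, and $\ell$ converges, to the corresponding objects for $A=\infty$.*

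### 4.2 Two-point inequality and comparison of one step

The dimension enters a JKO step through the Jacobian determinant. At a pair of points where the forward map expands least, the next lemma bounds this term by its one-dimensional value. It needs no quantitative ellipticity.

**Lemma 4.2 (Two-point inequality).** *Let $T=\nabla\phi$ on an open convex set, where $\phi\in C^3$ and $\nabla^2\phi\succ0$. Let $f$ be $C^2$ for $r>0$, and suppose that*

$$
\langle T(x_1)-T(x_2),e\rangle\ge2f(r)
$$

*for all distinct pairs. Consider a pair at which equality holds, $f'(r)>0$ and $f''(r)\ge0$. Write $T(x_1)-T(x_2)=2f(r)e+2w$ with $w\perp e$, and $B_i=\nabla^2\phi(x_i)$. Then*

$$
B_1e=B_2e=f'(r)\,e-w/r,\tag{5}
$$

$$
\partial_e\log\det\nabla^2\phi(x_1)-\partial_e\log\det\nabla^2\phi(x_2)\ge2f''(r)/f'(r).\tag{6}
$$

The JKO step supplies the second ingredient. By (2), the score of the unknown density at $T(x)$ is linear in $(x,T(x))$, up to $\nabla E$. The transverse displacement $w$ therefore contributes a term with a favorable sign.

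**Proposition 4.3 (One step).** *Let $h$ be admissible, and let $\bar R,h_+,\ell$ be given by Lemma 4.1 with $A=\infty$. Suppose $p$ has profile $h-\eta$, where $\eta\ge0$. Let $p_+=J^Ep$ with $E$ $\varepsilon$-Lipschitz, and put $c=(\varepsilon+\ell\eta)/a$. Then the optimal map $R$ from $p_+$ to $p$ satisfies*

$$
|R(y_1)-R(y_2)|\le2\bar R\big(|y_1-y_2|/2\big)+2\ell c\tag{7}
$$

*for $y_1,y_2$ outside a null set. Moreover, $p_+$ has profile $h_+-\eta_+$, where $\eta_+=\varepsilon+b\ell c$.*

### 4.3 Comparison of the whole flow

When $\varepsilon=\eta=0$, the conclusion of Proposition 4.3 is exactly the hypothesis for the next step.

**Theorem 4.4 (Comparison principle).** *Suppose $p_0$ on $\mathbb R^d$ has an admissible profile $h_0$, with model $\bar p_0$. Run the exact flows from $p_0$ and $\bar p_0$ with the same arbitrary step sizes $\gamma_n>0$, and mark the one-dimensional objects with bars.*

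*Then each $\bar p_n$ is the model of an admissible $h_n$, and $p_n$ has profile $h_n$. For all $0\le m<n$ and $y_1,y_2\in\mathbb R^d$,*

$$
|R_{m,n}(y_1)-R_{m,n}(y_2)|\le2\bar R_{m,n}\big(|y_1-y_2|/2\big),\tag{8}
$$

$$
{\rm Lip}(R_{m,n})\le\prod_{i=m+1}^n{\rm Lip}(R_i)\le\frac{\bar p_n(0)}{\bar p_m(0)} .\tag{9}
$$

*For every admissible $h_0$, these bounds are attained at $p_0=\bar p_0$, with $y_2=-y_1$ in (8).*

To make (9) explicit, let $\sigma_n>0$ solve $(1+\gamma_n)\sigma_n^2-\sigma_{n-1}\sigma_n-\gamma_n=0$. These are the standard deviations of the flow from $\mathcal N(0,\sigma_0^2)$, and $\sigma_n$ lies between $\sigma_{n-1}$ and $1$. Define

$$
\Gamma=\sup_{m\le n}\ \bar p_n(0)/\bar p_m(0).
$$

**Corollary 4.5 (Explicit constants).** *In the two cases of Lemma 3.3, set*

$$
\text{(a)}\quad\sigma_0=\alpha^{-1/2},\quad Z=2\Phi(L/\sqrt\alpha)\,e^{L^2/(2\alpha)};
\qquad\quad
\text{(b)}\quad\sigma_0=\sigma,\quad Z=e^{D^2/(2\sigma^2)} .
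$$

*Then, for every dimension and all step sizes,*

$$
\prod_{i=m+1}^n{\rm Lip}(R_i)\le\frac{\bar p_n(0)}{\bar p_m(0)}\le Z\,\frac{\sigma_m}{\sigma_n},
\qquad\Gamma\le Z\max(1,\sigma_0).
$$

*In both classes, (8) and (9) are attained in every dimension. If $L=0$ in (a), then $p_n$ is $\sigma_n^{-2}$-strongly log-concave.*

For these data, the exact flow thus satisfies the Lipschitz assumption of [10], and the factor $e^{\gamma KN}$ can be replaced by the constant $\Gamma$.

*Remark 4.1 (Data without density).* Let the data be any distribution whose support has diameter at most $2D$. By (2), its first JKO iterate has profile $ar-bD$. Case (a) then bounds the product of the Lipschitz constants of $R_2,R_3,\dots$ by $2\exp\big(D^2/(2\gamma_1(1+\gamma_1))\big)$. Only the block next to the data can be irregular.

*Remark 4.2 (Large and small steps).* Take one step and let $\gamma\to\infty$. Then ${\rm KL}(p_1\|q)\le\mathcal W_2^2(p_0,q)/(2\gamma)\to0$ and $\sigma_1\to1$. By (F1), the optimal map from $q$ to $p_0$ is $Z\sigma_0$-Lipschitz. For $L=0$ this is Caffarelli's theorem. At the other extreme, the bound of [5] for the heat flow map in case (a) has the factor $e^{2L/\sqrt\alpha}$ where ours has $2\Phi(L/\sqrt\alpha)\le2$.

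## 5 Generation guarantee with inversion error

We now turn to learned blocks. Proofs are in Appendix C.

### 5.1 Uniform first-order error

**Theorem 5.1 (Dimension-free guarantee).** *Suppose $p_0$ has an admissible profile with $\Gamma<\infty$, and Assumptions 1, 2(ii) and 3 hold. Then*

$$
\mathcal W_2(\tilde q_0,p_0)\le\Gamma\Big(\sqrt{2H_0}\,(1+\gamma)^{-N/2}+\varepsilon+N\varepsilon_{\rm inv}+4(1+\gamma)\Gamma^2N\varepsilon\Big).
$$

Here $\Gamma$ is computed from the exact one-dimensional flow, so Corollary 4.5 bounds it. For fixed $\gamma$ and $\Gamma$, take $N\asymp\log(H_0/\varepsilon^2)$ and $\varepsilon_{\rm inv}\le\varepsilon$. The error is then $O(N\varepsilon)$. It is measured directly between the computed samples and the data, whereas the bound of [10] combines KL and $\mathcal W_2$.

### 5.2 Mean-square first-order error

Under Assumption 2(i), a learned block is uncontrolled on sets of small probability. Convexity still gives a polynomial Lipschitz bound around most points, in all directions at once.

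**Lemma 5.2.** *Let $R$ be the gradient of a $C^1$ convex function on $\mathbb R^d$, and let $Y\sim\rho\in W^{1,1}_{\rm loc}$. Suppose $\|R\|_\rho^2\le\Lambda$ and $\|\nabla\log\rho\|_\rho^2\le\Lambda$. For $0<\theta\le1$ and $0<s\le\theta/(d\sqrt\Lambda)$,*

$$
\mathbb P\Big(\sup_{|z|\le s}|R(Y+z)-R(Y)|>8\Lambda(d/\theta)^{3/2}s\Big)\le5\theta .
$$

**Theorem 5.3 (Arbitrary data).** *Suppose Assumptions 1, 2(i) and 3 hold with $0<\varepsilon\le1$ and*

$$
\varepsilon_{\rm inv}\le\big(16\Lambda\,(dN/\varepsilon)^{3/2}\big)^{-N-2},\qquad\Lambda=10a(d+H_0).
$$

*Then there is a coupling of $\tilde Y_0\sim\tilde q_0$ and $Y_0\sim p_0$ with*

$$
\mathbb P\big(|\tilde Y_0-Y_0|>\varepsilon\big)\le\sqrt{H_0}\,(1+\gamma)^{-N/2}+7\varepsilon .
$$

No profile is assumed here. At a fixed step size and logarithmic depth, $O(\log^2((d+H_0)/\varepsilon))$ bits of inversion accuracy suffice. The loss of a power of $d$ per block cannot be avoided.

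**Theorem 5.4 (Lower bound).** *Fix $\gamma>0$ and let $d$ be sufficiently large. For every $1\le N\le\sqrt d$ and $m\in\mathbb R^d$, there is a flow from $p_0=\mathcal N(m,I)$ with $N$ smooth blocks that satisfies Assumptions 1, 2(i) and 3 with*

$$
\varepsilon=e^{-\sqrt d},\qquad\varepsilon_{\rm inv}=d^{(3-N)/10},
$$

*and for which every coupling of $\tilde q_0$ and $p_0$ has $\mathbb P(|\tilde Y_0-Y_0|\ge d^{1/4})\ge1/2$.*

In this example, each block is exact unless a certain empirical Fourier coefficient of the coordinates is atypical. If it is, the block makes the coefficient at the next lower frequency atypical. A single inversion error starts the cascade. The exact flow for the same data consists of translations.

## 6 Discussion

For the data classes above, depth and dimension do not destabilize the exact JKO flow. The constant $e^{D^2/(2\sigma^2)}$ is large for well-separated modes, but the two-point mixture shows that a global Lipschitz bound must be this large. Theorem 5.3 is the more useful statement in that regime. Theorems 5.1 and 5.4 together show that the stability of a learned flow depends on its first-order error in regions that training samples rarely visit.

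Several questions remain open. The comparison principle uses a Gaussian equilibrium, and we do not have a sharp version for general strongly convex potentials. The results on learned flows require convex-potential blocks, so they do not cover unconstrained neural ODE blocks. Finally, the constants in the exponents of Theorems 5.3 and 5.4 do not match.

## Appendix A. Proofs of lemmas in Sections 2 and 3

**Proof of Lemma 2.1.** Let $\rho=J^E\mu$ and $\zeta\in C_c^\infty(\mathbb R^d;\mathbb R^d)$. As in [20], compare $\rho$ with $({\rm Id}+t\zeta)_\#\rho$, whose squared distance to $\mu$ is at most $\|{\rm Id}+t\zeta-R\|_\rho^2$. Differentiating the resulting upper bound at $t=0$ gives

$$
\int\big(-\nabla\!\cdot\zeta+\langle ay-bR+\nabla E,\zeta\rangle\big)\,d\rho=0 .
$$

This is (1) with $\xi=-\nabla E$.

Now assume (1). Write $R=\nabla\psi$, and let $\mathcal D$ be the interior of the domain of $\psi$. This is a convex set of full $\rho$-measure on which $R$ is locally bounded. By (1), the functions $\log(\rho+t)$, $t>0$, are locally equi-Lipschitz on $\mathcal D$. Letting $t\to0$ shows that $\log\rho$ is locally Lipschitz there. The function $E=b\psi-\frac a2|y|^2-\log\rho$ has gradient $-\xi$, so it is $\varepsilon$-Lipschitz on $\mathcal D$.

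Since $\psi$ has an affine minorant, $\rho$ is bounded away from zero on bounded subsets of $\mathcal D$. On any given ball, the Sobolev function $\min(\rho,t)$ therefore equals $t\mathbf 1_{\mathcal D}$ for small $t$. A two-valued Sobolev function on a ball is constant. Thus $\mathcal D=\mathbb R^d$, and (2) holds.

Finally, Young's inequality gives, for any competitor $\nu$,

$$
\tfrac12\mathcal W_2^2(\nu,\mu)\ge\int\big(\tfrac12|y|^2-\psi\big)\,d\nu+\int\big(\tfrac12|x|^2-\psi^*\big)\,d\mu ,
$$

with equality at $\nu=\rho$. Together with (2), this yields

$$
F(\nu)-F(\rho)\ge{\rm KL}(\nu\|\rho).\tag{A.1}
$$

Hence $\rho=J^E\mu$. ∎

**Proof of Lemma 2.2.** Let $\rho_k$ and $\rho$ minimize the respective objectives $F_k$ and $F$. The bound $F_k(\rho_k)\le F_k(q)$ controls $M_2(\rho_k)$, because $E_k$ grows at most linearly. On sets of bounded second moment, $F_k-F\to0$ uniformly. By (A.1),

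$$
{\rm KL}(\rho_k\|\rho)\le(F-F_k)(\rho_k)+(F_k-F)(\rho)\to0 .
$$

Pinsker's inequality concludes the proof. ∎

**Proof of Lemma 3.1.** Put $v_n=\nabla\log(p_n/q)=\xi_n+(R_n-{\rm Id})/\gamma$, which lies in $L^2(p_n)$, and $I_n=\|v_n\|_{p_n}^2$. By (F3),

$$
H_{n-1}-H_n\ge\gamma\langle v_n,v_n-\xi_n\rangle_{p_n}\ge\frac\gamma2(I_n-\varepsilon^2)\ge\gamma H_n-\frac{\gamma\varepsilon^2}2 .
$$

Iterating proves the bound on $H_n$. For $\varepsilon\le1$, the same display gives $I_n\le1+(2H_0+1)/\gamma$. Talagrand's inequality gives $M_2(p_n)\le2d+4H_n\le2d+4H_0+2$. It remains to use $\|\nabla\log p_n\|_{p_n}^2\le2I_n+2M_2(p_n)$. ∎

**Proof of Lemma 3.3.** Consider first a model. If $x_1,x_2$ have opposite signs, the left side of (3) is $h(|x_1|)+h(|x_2|)\ge2h(r)$. If they have the same sign, it is at least $h(2r)-h(0)\ge2h(r)-2h(0)\ge2h(r)$.

Case (a) is immediate. In case (b), $\nabla U(x)=\sigma^{-2}(x-\mathbb E_xX)$, where $\mathbb E_x$ is the posterior expectation of $X\sim P$ given the noisy observation $x$. The variable $\langle X,e\rangle$ lies in an interval $[c-D,c+D]$. Put $u(t)=\mathbb E_{x_2+te}\langle X,e\rangle-c$. Then

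$$
u'(t)=\sigma^{-2}\,{\rm Var}_{x_2+te}\langle X,e\rangle\le\sigma^{-2}\big(D^2-u(t)^2\big).
$$

So either $u$ is constant, or $|u|<D$ and ${\rm artanh}(u/D)$ is $D/\sigma^2$-Lipschitz. Among intervals of a given length, $\tanh$ increases most on the centered one. Therefore $u(2r)-u(0)\le2D\tanh(Dr/\sigma^2)$, which is (3). This profile is admissible because $\tanh$ is concave on $[0,\infty)$, and integrating it gives the stated model. ∎

## Appendix B. Proofs in Section 4

**Proof of Lemma 4.1.** The density $\bar p_+$ is even by uniqueness, and it is positive and continuous by (2). Hence $\bar T$ is an odd $C^1$ diffeomorphism with $\bar T'=\bar p/(\bar p_+\circ\bar T)$. Formula (2) also gives $-(\log\bar p_+)'(s)=as-b\bar R(s)$. Differentiating $\log\bar T'$ proves (4).

*Convexity for $A<\infty$.* Suppose convexity fails. Raising a chord slightly, we find an affine function $\lambda$ of slope $\kappa>0$ and points $0<r_1<r_2<r_3<A$ at which $\bar T-\lambda$ has signs $-,+,-$.

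Let $t_2$ maximize $\bar T-\lambda$ on $[r_1,r_3]$. Let $t_1$ and $t_3$ minimize it on $[0,t_2]$ and $[t_2,A)$, respectively. The last minimum exists because $\bar T\to\infty$ at $A$. Define the affine function $h_\lambda(t)=\kappa(a\lambda(t)-bt)$. At a critical point $t>0$ of $\bar T-\lambda$, equation (4) reads

$$
(h-h_\lambda)(t)=\kappa a\,(\bar T-\lambda)(t)-\bar T''(t)/\kappa .
$$

Thus $h-h_\lambda$ is positive at $t_2$, negative at $t_3$, and negative at $t_1$ if $t_1>0$. If $t_1=0$, then $\lambda(0)>0$, so $h(0)\le0<h_\lambda(0)$. In both cases the convex function $h-h_\lambda$ has signs $-,+,-$ at $t_1<t_2<t_3$, which is impossible.

*The limit $A\to\infty$.* By Lemma 2.2, the distribution functions of $\bar p$ and $\bar p_+$ converge. The increasing maps $\bar T$ and $\bar R$ therefore converge locally uniformly, and convexity passes to the limit. Since $h_+$ converges locally uniformly and $\int_{-1}^1\bar p_+$ converges, so does $\bar p_+(0)$, and hence $\ell$.

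For every $A$, the map $\bar R$ is concave on $[0,\infty)$, which gives the formula for its Lipschitz constant. The function $h_+$ is convex and vanishes at $0$. It is positive somewhere because $\bar p_+$ is integrable. ∎

**Proof of Lemma 4.2.** Put $g(z)=2|z|f(|z|/2)$. The function

$$
\Psi(x_1,x_2)=\langle T(x_1)-T(x_2),x_1-x_2\rangle-g(x_1-x_2)
$$

has a minimum at the given pair. There $f(r)>0$, by strict monotonicity of $T$, and

$$
\nabla g=2(f+rf')e,\qquad
\nabla^2g=(2f'+rf'')\,e\otimes e+\frac{f+rf'}r\,(I-e\otimes e)\succeq0 .
$$

The first-order conditions are $2rB_ie+2fe+2w=\nabla g$ for $i=1,2$. This proves (5).

Let $C_i=\partial_e\nabla^2\phi(x_i)$. The second derivative of $\Psi(x_1+tu,x_2+tv)$ at $t=0$ is nonnegative. By the symmetry of $\nabla^3\phi$, this says

$$
2r\big(C_1[u]-C_2[v]\big)\ge\nabla^2g[u-v]-2\langle B_1u-B_2v,u-v\rangle .\tag{B.1}
$$

We apply (B.1) to $d$ pairs of vectors. The first is $u_1=e/\sqrt{f'}$ and $v_1=-u_1$. Since $B_i[e]=f'$, the right side of (B.1) equals

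$$
\frac{4(2f'+rf'')}{f'}-8=\frac{4rf''}{f'} .
$$

By (5), the orthogonal complement of $e$ is the same hyperplane $(B_1e)^\perp$ for the two inner products $B_1$ and $B_2$. Choose a basis $u_2,\dots,u_d$ of this hyperplane that is $B_1$-orthonormal and $B_2$-orthogonal. Put $v_j=t_ju_j$, where $t_j=B_2[u_j]^{-1/2}$. Then

$$
\langle B_1u_j-B_2v_j,u_j-v_j\rangle=(1-t_j)(1-1/t_j)\le0 ,
$$

so the right side of (B.1) is nonnegative for $j\ge2$.

The bases $(u_j)$ and $(v_j)$ are orthonormal for $B_1$ and $B_2$, respectively. Hence $\sum_jC_1[u_j]={\rm tr}(B_1^{-1}C_1)$ and $\sum_jC_2[v_j]={\rm tr}(B_2^{-1}C_2)$. These traces are the two derivatives in (6). Summing (B.1) over $j$ finishes the proof. ∎

**Proof of Proposition 4.3.**

*Step 1: approximation.* Write $p=e^{-U}$, and let $\Omega_k$ be the centered open ball of radius $k$. Mollify $U$ to obtain $U_k$ with $|U_k-U|\le1/k$ on $\Omega_k$. The profile inequality is invariant under translations and averaging, so $U_k$ satisfies it for all pairs. The densities $p^k\propto e^{-U_k}\mathbf 1_{\Omega_k}$ converge to $p$ in $\mathcal W_2$. Mollify $E$ to obtain smooth $\varepsilon$-Lipschitz functions $E_k\to E$ uniformly. Restrict the model to $(-2k,2k)$.

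In Steps 2 and 3, all objects, including $\bar T$, $\ell$ and $c$, refer to these approximations, and we omit $k$. By (2), $p_+$ is positive and locally Lipschitz. By (F2), $\psi$ is locally $C^{2,\alpha}$, and by (2) so is $p_+$. A second application of (F2) shows that $T=R^{-1}:\Omega\to\mathbb R^d$ is a $C^3$ diffeomorphism. We have $T=\nabla\phi$ with $\nabla^2\phi\succ0$. Differentiating the identity $p=(p_+\circ T)\det\nabla^2\phi$ in a direction $e$ gives

$$
\partial_e\log\det\nabla^2\phi(x)=\big\langle aT(x)-bx+\nabla E(T(x)),\,\nabla^2\phi(x)e\big\rangle-\partial_eU(x).\tag{B.2}
$$

*Step 2: existence of an extremal pair.* For distinct $x_1,x_2\in\Omega$, put

$$
Q(x_1,x_2)=\bar T(r)-\tfrac12\langle T(x_1)-T(x_2),e\rangle,\qquad M=\sup Q .
$$

By monotonicity, $Q\le\bar T(r)\le\bar T(k)<\infty$. We claim that $M\le c$. Suppose instead that $M>c\ge0$. Along a maximizing sequence, $r$ stays away from zero. A subsequence therefore converges to distinct points $x_1^*,x_2^*\in\overline\Omega$.

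Suppose $x_1^*\in\partial\Omega$. Then $|T(x_1)|\to\infty$, because $T$ is a homeomorphism onto $\mathbb R^d$. By monotonicity, any limit $\nu$ of $T(x_1)/|T(x_1)|$ satisfies $\langle\nu,x_1^*-z\rangle\ge0$ for all $z\in\Omega$. So $\nu$ is the outer normal at $x_1^*$. Strict convexity of the ball gives $\langle\nu,x_1^*-x_2^*\rangle>0$, and hence $\langle T(x_1),e\rangle\to+\infty$.

Likewise, $-\langle T(x_2),e\rangle\to+\infty$ if $x_2^*\in\partial\Omega$. At an interior limit point, the corresponding term stays bounded. A boundary limit would thus force $Q\to-\infty$. So the supremum is attained at a pair of distinct points of $\Omega$.

*Step 3: comparison at that pair.* Apply Lemma 4.2 with $f=\bar T-M$, which is increasing and convex by Lemma 4.1. Insert (5), (B.2) and the profile inequality into (6):

$$
\frac{f''}{f'}\le f'(af-br)-\frac{a|w|^2}r+\varepsilon\sqrt{f'^2+\frac{|w|^2}{r^2}}-h(r)+\eta .
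$$

By (4), the left side equals $f'(af-br)+aMf'-h(r)$. The square root is at most $f'+|w|^2/(2r^2f')$. Therefore

$$
aMf'\le\eta+\varepsilon f'+\frac{|w|^2}r\Big(\frac{\varepsilon}{2rf'}-a\Big).
$$

Convexity of $\bar T$ gives $rf'\ge\bar T(r)\ge M>\varepsilon/a$, so the last term is nonpositive. It also gives $f'\ge\bar T'(0)=1/\ell$. Hence $aM\le\varepsilon+\ell\eta=ac$, a contradiction.

*Step 4: passage to the limit.* We have shown that any two points $(y_i,x_i)$ in the support of the $k$-th optimal plan satisfy

$$
\bar T^k\big(|x_1-x_2|/2\big)\le|y_1-y_2|/2+c_k .
$$

By Lemma 2.2, (F1) and Lemma 4.1, the same inequality holds in the limit. Put $s=|y_1-y_2|/2$. Outside a null set, we obtain

$$
|R(y_1)-R(y_2)|\le2\bar R(s+c)\le2\bar R(s)+2\ell c ,
$$

which is (7). By (2), $U_+=-\log p_+$ is locally Lipschitz, with $\nabla U_+=a\,{\rm Id}-bR+\nabla E$. Thus

$$
\Big\langle\nabla U_+(y_1)-\nabla U_+(y_2),\frac{y_1-y_2}{2s}\Big\rangle\ge2\big(as-b\bar R(s)-b\ell c-\varepsilon\big)=2\big(h_+(s)-\eta_+\big).\qquad∎
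$$

**Proof of Theorem 4.4.** Apply Lemma 4.1 and Proposition 4.3 inductively with $\varepsilon=\eta=0$. By (7), each $R_n$ has a Lipschitz version, for which (7) holds everywhere. The maps $\bar R_n$ are increasing, so these inequalities compose to give (8). Also ${\rm Lip}(R_n)\le\bar p_n(0)/\bar p_{n-1}(0)$, and the product telescopes to (9).

By Lemma 3.3, the choice $p_0=\bar p_0$ is allowed. Then $R_{m,n}=\bar R_{m,n}$ is odd and has slope $\bar p_n(0)/\bar p_m(0)$ at the origin. This gives the equality cases. ∎

**Proof of Corollary 4.5.** In both cases $h_0(r)\le r/\sigma_0^2$, so $\mathcal N(0,\sigma_0^2)$ also has profile $h_0$. By Lemma 2.1, its iterates are $\mathcal N(0,\sigma_n^2)$, with reverse maps $y\mapsto(\sigma_{n-1}/\sigma_n)y$. Theorem 4.4, applied to this Gaussian flow, gives

$$
\frac{\sigma_{n-1}}{\sigma_n}\le\frac{\bar p_n(0)}{\bar p_{n-1}(0)},\qquad h_n(r)\le\frac r{\sigma_n^2}.
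$$

The first inequality says that $\sigma_n\bar p_n(0)$ is nondecreasing. The second gives

$$
\frac1{\bar p_n(0)}=\int_{\mathbb R}\exp\Big(-\int_0^{|t|}h_n\Big)dt\ge\sqrt{2\pi}\,\sigma_n .
$$

Together they imply

$$
\frac{\bar p_n(0)}{\bar p_m(0)}\le\frac{\sigma_m}{\sigma_n}\cdot\frac1{\sqrt{2\pi}\,\sigma_0\bar p_0(0)} .
$$

A Gaussian integral shows that the last factor is $Z$. The bound on $\Gamma$ follows from $\sigma_m/\sigma_n\le\max(1,\sigma_0)$.

The density $\bar p_0\otimes\mathcal N(0,\sigma_0^2I_{d-1})$ belongs to the respective class. By Lemma 2.1, its flow is the product of the one-dimensional flows, so it attains (8) and (9). If $L=0$, the model is Gaussian and $h_n(r)=r/\sigma_n^2$. ∎

## Appendix C. Proofs in Section 5

Let $\tilde Y_N\sim q$ and $Y_N\sim p_N$, with a coupling to be chosen. Set $\tilde Y_{n-1}=S_n(\tilde Y_n)$ and $Y_{n-1}=R_n(Y_n)$, so that $Y_n\sim p_n$. Assumption 3 says that

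$$
\tilde Y_{n-1}=R_n(\tilde Y_n+z_n),\qquad z_n:=T_n(S_n(\tilde Y_n))-\tilde Y_n,\qquad\mathbb E|z_n|^2\le\varepsilon_{\rm inv}^2 .\tag{C.1}
$$

**Proof of Theorem 5.1.** By Lemma 2.1, $p_n=J^{E_n}p_{n-1}$ with $E_n$ $\varepsilon$-Lipschitz. Put $\ell_n=\bar p_n(0)/\bar p_{n-1}(0)$. By Proposition 4.3, $p_n$ has profile $h_n-\eta_n$, where

$$
\eta_0=0,\qquad\eta_n=\varepsilon+\frac{\ell_n(\varepsilon+\ell_n\eta_{n-1})}{1+\gamma}.
$$

Every product of consecutive $\ell_i$ is at most $\Gamma$, and $\Gamma\ge1$. Hence

$$
\eta_n\le\varepsilon\sum_{m=1}^n(1+\gamma)^{m-n}(1+\ell_m)\prod_{i=m+1}^n\ell_i^2\le2a\Gamma^2\varepsilon .
$$

The additive term in (7) is at most $2\gamma\eta_n$. Since $R_n$ is continuous, for all $y_1,y_2$ we have

$$
|R_n(y_1)-R_n(y_2)|\le\ell_n|y_1-y_2|+4(1+\gamma)\Gamma^2\varepsilon .
$$

Couple $\tilde Y_N$ and $Y_N$ optimally for $\mathcal W_2$, and put $\delta_n=(\mathbb E|\tilde Y_n-Y_n|^2)^{1/2}$. By (C.1),

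$$
\delta_{n-1}\le\ell_n(\delta_n+\varepsilon_{\rm inv})+4(1+\gamma)\Gamma^2\varepsilon .
$$

Iterating gives $\delta_0\le\Gamma\big(\delta_N+N\varepsilon_{\rm inv}+4(1+\gamma)\Gamma^2N\varepsilon\big)$. Finally, $\delta_N\le\sqrt{2H_N}$, and Lemma 3.1 bounds $H_N$. ∎

**Proof of Lemma 5.2.** Write $R=\nabla\psi=(R^1,\dots,R^d)$, let $\mathbf e_i$ be the coordinate vectors, and put

$$
t=2s\sqrt d,\qquad\Delta_i(y)=R^i(y+t\mathbf e_i)-R^i(y-t\mathbf e_i)\ge0 .
$$

The function $\beta(z)=\psi(y+z)-\psi(y)-\langle R(y),z\rangle$ is convex and nonnegative, and $\beta(\pm t\mathbf e_i)\le t\Delta_i(y)$. The convex hull of the points $\pm t\mathbf e_i$ contains the ball of radius $2s$. Therefore

$$
\sup_{|z|\le s}|R(y+z)-R(y)|\le\frac1s\sup_{|z|\le2s}\beta(z)\le2\sqrt d\,\sum_i\Delta_i(y).\tag{C.2}
$$

Translation by $t\mathbf e_i$ changes $\rho$ by at most $t\|\partial_i\rho\|_{L^1}$ in $L^1$, and $\sum_i\|\partial_i\rho\|_{L^1}\le\sqrt{d\Lambda}$. Put $M=\sqrt{\Lambda/\theta}$. The probability that $|R^i(Y\pm t\mathbf e_i)|>M$ for some $i$ and some sign is at most

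$$
2\sum_i\mathbb P(|R^i(Y)|>M)+t\sqrt{d\Lambda}\le4\theta .
$$

Define $\Delta_i^M\ge0$ like $\Delta_i$, with $R^i$ clipped to $[-M,M]$. Moving the translations onto $\rho$ gives

$$
\mathbb E\sum_i\Delta_i^M(Y)\le2Mt\sqrt{d\Lambda}=4sd\Lambda\theta^{-1/2}.
$$

By Markov's inequality, $\sum_i\Delta_i(Y)\le4sd\Lambda\theta^{-3/2}$ outside an event of total probability $5\theta$. Now use (C.2). ∎

**Proof of Theorem 5.3.** Put $\theta=\varepsilon/N$, $L_*=8\Lambda(d/\theta)^{3/2}$ and $s_n=(2L_*)^{-n-1}$. Then $s_n\le\theta/(d\sqrt\Lambda)\le\varepsilon$.

Couple $\tilde Y_N$ and $Y_N$ so that they differ with probability ${\rm TV}(p_N,q)$. By Pinsker's inequality and Lemma 3.1, this is at most $\sqrt{H_0}(1+\gamma)^{-N/2}+\varepsilon$.

For $1\le n\le N$, Markov's inequality gives

$$
\mathbb P(|z_n|>s_n/2)\le2\varepsilon_{\rm inv}/s_n\le1/L_*\le\theta .
$$

By Lemmas 3.1 and 5.2, outside an event of probability $5\theta$,

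$$
\sup_{|z|\le s_n}|R_n(Y_n+z)-R_n(Y_n)|\le L_*s_n=s_{n-1}/2 .
$$

These exceptional events have total probability at most $6N\theta=6\varepsilon$. Suppose none occurs and $\tilde Y_N=Y_N$. Backward induction in (C.1) then gives $|\tilde Y_n-Y_n|\le s_n/2$ for every $n$. Take $n=0$. ∎

**Proof of Theorem 5.4.** Below, $c$ and $C$ are positive absolute constants.

Put $m_n=(1+\gamma)^{-n}m$, and use the coordinate $y-m_n$ at level $n$. Since $am_n=bm_{n-1}$, the expression $\xi_n=\nabla\log p_n+a\,{\rm Id}-bR_n$ is unchanged. We may therefore assume that $p_0=q$ and that the sampler starts from $\mathcal N(-m_N,I)$.

*The blocks.* Let $A=\lceil d^{1/10}\rceil$ and $\omega_n=A^{n+1}$. For $1\le n\le N+1$, define

$$
g_n(t)=\frac{\cos\omega_nt+A\cos\omega_{n-1}t}{4\omega_n^2},\qquad
u_n(t)=t+g_n'(t)=t-\frac{\sin\omega_nt+\sin\omega_{n-1}t}{4\omega_n},
$$

$$
G_n(y)=\sum_{i=1}^dg_n(y_i),\qquad\tau_n=\frac d{120A\omega_n^2}.
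$$

The maps $u_n$ act on vectors coordinatewise. Fix a smooth convex $\chi$ with $\chi=0$ on $(-\infty,1]$ and $\chi'=1$ on $[2,\infty)$. Set

$$
\psi_n(y)=\tfrac12|y|^2+\tau_n\,\chi\big(G_n(y)/\tau_n\big),\qquad R_n=\nabla\psi_n .
$$

Since $|g_n''|\le1/2$ and $|\nabla G_n|^2/\tau_n\le30A$, we have $I/2\preceq\nabla^2\psi_n\preceq CA\,I$. Thus $T_n=R_n^{-1}=\nabla\psi_n^*$ is a smooth convex-potential diffeomorphism. Note that $R_n={\rm Id}$ where $G_n\le\tau_n$, and $R_n=u_n$ where $G_n\ge2\tau_n$.

Take $S_N=R_N\circ u_{N+1}$, and $S_n=R_n$ for $n<N$. The inversion error is at most $\sqrt d/(2\omega_{N+1})\le d^{(3-N)/10}$ everywhere.

We use two elementary facts. A unit-variance Gaussian with any mean, reduced modulo $2\pi/A$, has density $1+O(e^{-A^2/2})$ relative to the uniform law. Also, by Hoeffding's inequality, any random vector $X$ with independent coordinates satisfies

$$
\mathbb P\big(|G_n(X)-\mathbb EG_n(X)|\ge\tau_n/2\big)\le2e^{-cd^{3/5}} .\tag{C.3}
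$$

*The first-order error.* Under $q$, the mean of $G_n$ is at most $\tau_n/2$. Hence the open set $\mathcal O=\{G_n<\tau_n\text{ for all }1\le n\le N\}$ has $q(\mathcal O^c)\le2Ne^{-cd^{3/5}}$. Every block is a bijection that fixes $\mathcal O$ pointwise. So $p_n=q$ and $\xi_n=0$ on $\mathcal O$, and $p_n(\mathcal O^c)=q(\mathcal O^c)$.

On all of $\mathbb R^d$, we have $|R_n-{\rm Id}|\le\sqrt d$ and $\|\nabla^3\psi_n\|\le d^C\omega_n$. Applying the chain rule to

$$
\log p_n=\log q\circ R_{0,n}+\log\det\nabla R_{0,n}
$$

gives $|\xi_n(y)|\le a\,d^{CN}(1+|y|)$. The fourth moment of $p_n$ is at most $d^C$. By the Cauchy–Schwarz inequality,

$$
\|\xi_n\|_{p_n}\le a\,d^{CN}q(\mathcal O^c)^{1/4}\le e^{-\sqrt d}
$$

for $N\le\sqrt d$ and large $d$.

*The cascade.* For a scalar $\zeta$, put $\zeta_{N+1}=\zeta$ and $\zeta_n=u_{n+1}(\zeta_{n+1})$. The map $\zeta\mapsto\zeta_n$ commutes with translation by $2\pi/\omega_n$. If $\zeta$ is uniform modulo $2\pi/A$, it follows that

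$$
\mathbb Ee^{i\nu\zeta_n}=0\qquad\text{for }\nu\in A\mathbb Z\setminus\omega_n\mathbb Z .\tag{C.4}
$$

In particular, $\mathbb E\cos\omega_{n-1}\zeta_n=0$. With $t=\zeta_{n+1}$, Taylor's formula gives

$$
\cos\omega_n\zeta_n=\cos\omega_nt+\frac{\sin\omega_nt\,(\sin\omega_{n+1}t+\sin\omega_nt)}{4A}+O(A^{-2}).
$$

Applying (C.4) at level $n+1$, we obtain

$$
\mathbb E\cos\omega_n\zeta_n=\frac1{8A}+O(A^{-2}),\qquad0\le n\le N .\tag{C.5}
$$

If $\zeta$ is a unit-variance Gaussian instead, these expectations change by $O(e^{-A^2/2})$.

Let $X_n=u_{n+1}\circ\cdots\circ u_{N+1}(\tilde Y_N)$. Its coordinates are independent, and the preceding estimates give $\mathbb EG_n(X_n)\ge3\tau_n$ for $1\le n\le N$. By (C.3), with probability $1-o(1)$ we have $G_n(X_n)\ge2\tau_n$ for all these $n$. On that event $R_n(X_n)=X_{n-1}$ for every $n$, so $\tilde Y_0=X_0$.

Finally, the statistic $d^{-1}\sum_i\cos(Ay_i)$ is $A/\sqrt d$-Lipschitz. By (C.5) and Hoeffding's inequality, with probability $1-o(1)$ it is at least $1/(10A)$ at $\tilde Y_0$. With probability $1-o(1)$ it is at most $1/(20A)$ at $Y_0\sim q$. Under any coupling, therefore,

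$$
|\tilde Y_0-Y_0|\ge\frac{\sqrt d}{20A^2}\ge d^{1/4}
$$

with probability $1-o(1)$. ∎
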